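# SHARP LABEL THRESHOLDS FOR DETECTING ERRORS IN POSTERIOR UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate posteriors are compared on held-out labels, yet posteriors with very different covariances can receive almost identical scores. We determine how many labels any evaluation needs to see such differences. The network may be nonlinear and the posteriors non-Gaussian. We assume bounded likelihood ratios and a Poincaré inequality in prediction space, with constant of order $1/n$ and effective dimension $d$. For logistic posteriors, $n$ is the training-set size. If two posteriors make the same joint predictions for $k$ labels, no evaluation distinguishes them from $N\ll n\,d^{-1/(k+1)}$ labels, and this threshold is sharp for every $k$. At second order we prove a two-sided law: up to an explicit remainder, distinguishability is governed by the predictive means and the Hilbert–Schmidt distance between predictive covariances. A score on pairs of examples attains this limit without a reference posterior or repeated labels. A constant relative covariance error spread over $d$ directions therefore becomes visible at about $n/\sqrt d$ labels. When the predictive means are close, comparisons by log-likelihood, Brier score or accuracy remain coin flips until about $n/\log^3 n$ labels.

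## 1 INTRODUCTION

Bayesian adaptation of language models is usually judged by per-example test scores. Anonymous (2026) shows how little these scores may say about the posterior. That paper derives a trace law for the covariance distortion caused by mean-field inference. It constructs perturbations that move uncertainty at first order and predictive probabilities only at second order. In its experiments, a large covariance correction changes test log-likelihood by less than $10^{-3}$. The correction is verified by Hamiltonian Monte Carlo, which was run only for a 64-dimensional restriction of the adapter.

This leaves a basic question: *is the information missing from the held-out labels, or do the usual scores discard it?*

Each explanation holds over its own range of test-set sizes, and we locate the boundary. The covariance is also only one level of a hierarchy, in which each further order of joint prediction has its own label threshold. The difficulty is that the held-out sample follows a high-dimensional mixture with no product or Gaussian structure. Our main tool is a low-degree polynomial that forecasts the next label almost as well as Bayes' rule, with coefficients determined by finitely many posterior moments.

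The paper makes three contributions.

1. Section 3 proves the hierarchy (Theorem 3.2), its sharpness at every order (Proposition 3.3), and a two-sided law for mean and covariance errors (Theorem 3.5). The bounds hold at finite sample sizes, with constants independent of the numbers of parameters, prompts and answers.
2. Section 4 shows that a pair score ranks approximations by their covariance error at the optimal label cost (Theorem 4.1), and that per-example scores do not (Theorem 4.2).
3. Section 5 converts the mean-field distortion spectrum into a number of labels (Corollary 5.1).

Appendix A contains the proofs.

### 1.1 Related literature

Test log-likelihood can misrank posterior approximations (Deshpande et al., 2024), and single-label losses do not elicit second-order uncertainty (Bengs et al., 2023). Proposed remedies include joint predictions (Wang et al., 2021; Osband et al., 2022), several labels per input (Johnson et al., 2024; Ahdritz et al., 2025), and simulated replications (Cai et al., 2026). We give matching upper and lower label counts for an ordinary independent test set.

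Our pair statistic belongs to the family of variance-component score tests (Lin, 1997; Goeman et al., 2006). Square-root savings in dimension are familiar from signal detection and from estimating learnability (Ingster et al., 2010; Kong & Valiant, 2018). What we add at this order is optimality against all tests, for nonlinear models and non-Gaussian posteriors.

Moment matching is a standard source of lower bounds when the mixing laws have independent coordinates, and the exponents of Theorem 3.2 occur there (Raskhodnikova et al., 2009; Wu & Yang, 2020). For additive Gaussian noise, Chen & Niles-Weed (2022) obtain moment-matching asymptotics in fixed dimension. The closest idea is that of Fathi (2021), who uses a Poincaré inequality and higher-order Stein kernels to compare a law with a Gaussian. Theorem 3.2 compares two arbitrary laws satisfying such an inequality, observed through labels. We know of no earlier result of this generality with sharp dependence on dimension. It is similar in spirit to the low-degree heuristic (Kunisky et al., 2019), but applies to tests of unlimited computational power.

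The proof uses three classical devices: the estimation formula for relative entropy in Poisson channels (Atar & Weissman, 2012), the Poisson chaos expansion (Last & Penrose, 2011), and iterated functional inequalities (Adamczak & Wolff, 2015).

### 1.2 Notations

For probability vectors, $\mathrm{TV}(P,Q)=\frac12\sum|P-Q|$ and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use $H^2/2\le\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$. The logistic function is $\sigma$. Along a sequence, $a\ll b$ means $a/b\to0$. Positive constants $c,C$ depend only on the order $k$ and the bound $\alpha$ introduced below.

## 2 Model, kernels, and held-out laws

Let $\Omega$ be a finite set of prompt–answer pairs $w=(x,y)$. Its size is arbitrary, and answers may be whole token sequences. Prompts have law $\nu$, and a model $p(y\mid x,z)$ has parameter $z$. Fix a reference predictor $p_0$ and put

$$P_0(w)=\nu(x)p_0(y\mid x)>0,\qquad r_z(w)=\frac{p(y\mid x,z)}{p_0(y\mid x)}.$$

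We regard $r=r_z$ as a vector in $L^2(P_0)$. A tensor of order $j$ is a function on $\Omega^j$, with the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of $L^2(P_0^{\otimes j})$. For $j=2$ this is the Hilbert–Schmidt norm of the associated integral operator. Gradients in $r$ refer to this inner product.

A law $\pi$ for $z$ has predictive moments

$$\rho_j^\pi=\mathbb E_\pi r^{\otimes j},\qquad \bar r_\pi=\rho_1^\pi,\qquad \Gamma_\pi(w,w')=\mathrm{Cov}_\pi\{r(w),r(w')\}.$$

Two laws *have the same $k$-label predictions* if their tensors $\rho_k$ agree. Equivalently, they assign the same joint answer probabilities to every list of $k$ prompts. Their lower moments then agree as well.

A held-out sample is obtained by drawing $z\sim\pi$ once and then drawing $w_1,\dots,w_N$ independently from $r_zP_0$. Its law is

$$P_\pi^N=\rho_N^\pi\,P_0^{\otimes N}.$$

If $\pi$ is the posterior of a well-specified Bayesian model, this is the conditional law of the test set given the training set. Suppose that a fair coin selects $\pi$ or $q$ as the true posterior. The best possible evaluation, knowing both candidates completely, identifies the true one with probability $\frac12+\frac12\mathrm{TV}(P_\pi^N,P_q^N)$.

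## 3 A hierarchy of label thresholds

**Assumption 3.1.** *There are $\alpha\in(0,1]$, $\lambda>0$ and $d\ge1$ such that:*

*(i) $\alpha\le r(w)\le1/\alpha$ for every $w$, almost surely;*

*(ii) $\mathrm{Var}\,\Phi(r)\le\lambda\,\mathbb E\|\nabla\Phi(r)\|^2$ for every smooth $\Phi:L^2(P_0)\to\mathbb R$;*

*(iii) $\operatorname{tr}\Gamma\le\lambda d$.*

Condition (ii) implies $\|\Gamma\|_{\mathrm{op}}\le\lambda$, so $d$ is an effective dimension. After $n$ training examples the natural scale is $\lambda\asymp1/n$ (Proposition 3.6). The conditions concern only the law of the predictions, so parameter symmetries do not affect them.

**Theorem 3.2 (Blindness at every order).** *Let $\pi$ and $q$ satisfy Assumption 3.1 and have the same $k$-label predictions, where $k\ge1$. Then for every $N$,*

$$H^2(P_\pi^N,P_q^N)\le C\,d\,(N\lambda)^{k+1}.\tag{1}$$

The proof is in Appendices A.1–A.3. For $k=1$, the theorem says that if two posteriors share their predictive mean, every evaluation is blind to their uncertainty when $N\ll\lambda^{-1}d^{-1/2}$. For $k=2$, everything beyond the mean and covariance stays hidden when $N\ll\lambda^{-1}d^{-1/3}$. The thresholds approach the scale $\lambda^{-1}$ of the training set as $k$ grows.

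**Proposition 3.3 (Sharpness).** *Fix $k\ge1$. For every integer $d\ge1$ and every $a\in(0,1/2]$ there are laws $\pi,q$ with the same $k$-label predictions that satisfy Assumption 3.1 with $\alpha=1/2$ and $\lambda=2a^2/d$. For these laws, $\mathrm{TV}(P_\pi^N,P_q^N)\to1$ whenever $d\to\infty$ and $d(N\lambda)^{k+1}\to\infty$.*

*Remark 3.4 (A covariance bound is insufficient).* Condition (ii) cannot be replaced by $\|\Gamma\|_{\mathrm{op}}\le\lambda$. Appendix A.4 gives two laws satisfying that weaker condition with $\lambda=1/(4d)$. They have the same $k$-label predictions, yet $O(k\log d)$ labels distinguish them.

At second order we can drop exact matching and bound the distance in both directions.

**Theorem 3.5 (Covariance detection law).** *Let $\pi$ and $q$ satisfy Assumption 3.1, let $2\le N\le1/\lambda$, and set*

$$D_N=\sqrt N\,\|\bar r_\pi-\bar r_q\|+N\,\|\Gamma_\pi-\Gamma_q\|.$$

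*Then*

$$c\min\{1,D_N\}\le H(P_\pi^N,P_q^N)\le C\Big\{D_N+\sqrt{d(N\lambda)^3}\Big\}.\tag{2}$$

*Moreover, $1-\mathrm{TV}(P_\pi^N,P_q^N)\le CD_N^{-2/3}$.*

The proof is in Appendix A.6. By Proposition 3.3 with $k=2$, the remainder cannot be removed.

Theorem 3.5 applies to each individual pair of posteriors. If their means agree and $\|\Gamma_\pi-\Gamma_q\|\gg\lambda d^{1/3}$, the detection threshold is

$$N\asymp\|\Gamma_\pi-\Gamma_q\|^{-1}.\tag{3}$$

An error of order $1/n$ in each of $d$ directions gives $N\asymp n/\sqrt d$. In high dimension, a test set much smaller than the training set is therefore enough.

### 3.1 Posteriors that satisfy the assumption

For a smooth model define

$$G(z)=\sum_wP_0(w)\,\nabla_zr_z(w)\nabla_zr_z(w)^\top.$$

Under condition (i), $G(z)$ is at most $1/\alpha$ times the categorical Fisher matrix averaged over $\nu$.

An unbounded logit can violate condition (i), and we handle this by truncation. Fix a smooth $\chi$ with $0\le\chi'\le1$, $\chi(u)=u$ on $[-1,1]$, and $\chi'=0$ outside $[-2,2]$. Suppose that $y\in\{\pm1\}$ has logit $b(x)+u$, where $b(x)$ is the logit at an anchor. The *truncated model* is

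$$p_0(y\mid x)=\sigma(yb(x)),\qquad r(x,y)=\frac{\sigma\big(y\{b(x)+\chi(u)\}\big)}{\sigma(yb(x))}.\tag{4}$$

It satisfies (i) with $\alpha=e^{-2}$, however confident the anchor is. By coupling, truncation changes $P^N$ by at most $N\Pr(|u|>1)$ in total variation.

**Proposition 3.6 (Sufficient conditions).**

*(a) Let $z$ have density proportional to $e^{-V}$ on $\mathbb R^p$, with $V$ smooth and $\Sigma(z)^{-1}=\nabla^2V(z)\succ0$. Let the network be any smooth model. If $\Sigma(z)^{1/2}G(z)\Sigma(z)^{1/2}$ always has operator norm at most $\lambda$ and trace at most $\lambda d$, then conditions (ii) and (iii) hold.*

*(b) Let $\pi_n(z)\propto\exp\{-|z|^2/2-n\ell(U^\top z)\}$ be the exact informed-subspace posterior of Anonymous (2026). Here $U\in\mathbb R^{p\times m}$ has orthonormal columns and $\ell$ is a logistic loss with design weights $\nu$. For all $n,p,m$ and every anchor, the predictions (4) under $\pi_n$ satisfy Assumption 3.1 with $\alpha=e^{-2}$, $\lambda=e^6/n$ and $d=m$.*

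Part (a) includes Gaussian approximations passed through nonlinear networks. The proof is in Appendix A.8.

## 4 Which scores attain the limit

Take $p_0$ to be the predictive mean about which covariances are to be compared. Give a candidate $q$ the *pair score*

$$S(q)=\frac{2}{N(N-1)}\sum_{i\ne j}\Gamma_q(w_i,w_j)-\|\Gamma_q\|^2,\tag{5}$$

with larger values preferred. Writing $f=r-\bar r_q$, the double sum equals $\mathbb E_q[\{\sum_if(w_i)\}^2-\sum_if(w_i)^2]$. Each posterior draw thus requires one pass through the test set. The last term of (5) requires only unlabeled prompts.

**Theorem 4.1 (Ranking without a reference posterior).** *Let the true posterior $\pi$ satisfy conditions (i) and (ii), and let $N\ge2$. Let $q_1,q_2$ be arbitrary candidates with covariance errors $e_i=\|\Gamma_{q_i}-\Gamma_\pi\|$, where $e_1<e_2$. Then*

$$P_\pi^N\{S(q_1)\le S(q_2)\}\le C\left(\frac{N^{-1}+\lambda+\|\bar r_\pi-1\|^2}{e_2-e_1}\right)^2.$$

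The proof is in Appendix A.5. The score never evaluates or samples $\pi$, and it attains the threshold (3).

Next consider the usual comparisons. A *per-example comparison* is a rule

$$T=\Theta(\phi(w_1),\dots,\phi(w_N)),$$

where $\phi:\Omega\to\mathbb R$ is arbitrary and $\Theta:\mathbb R^N\to[0,1]$ is nondecreasing in each argument. The value $T$ is the probability of preferring $\pi$, and both functions may depend on the candidates. Taking $\phi$ to be a difference of scores covers accuracy, log-likelihood, Brier score and every other finite single-label score. The average may also be replaced by a median or a trimmed mean of these differences.

**Theorem 4.2 (Per-example comparisons).** *Let $\pi$ and $q$ satisfy conditions (i) and (ii) with $\lambda\le1$. Every per-example comparison obeys*

$$|\mathbb E_\pi T-\mathbb E_qT|\le C\Big\{\sqrt N\,\|\bar r_\pi-\bar r_q\|+\sqrt{N\lambda\log^3(e/\lambda)}\Big\}.\tag{6}$$

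The proof is in Appendix A.7. The probability of selecting the true posterior is $\frac12+\frac12(\mathbb E_\pi T-\mathbb E_qT)$, and the covariance term of $D_N$ is absent from (6). Table 1 collects the consequences.

| Held-out labels | Best evaluation | Pair score | Per-example comparison |
|---|---|---|---|
| $N\ll n/\sqrt d$ | $1/2$ | $1/2$ | $1/2$ |
| $n/\sqrt d\ll N\ll n/\log^3n$ | $1$ | $1$ | $1/2$ |

Table 1: Limiting probability of selecting the true posterior when $d\to\infty$, $\lambda\asymp1/n$, $\|\Gamma_\pi-\Gamma_q\|\asymp\sqrt d/n$ and $\|\bar r_\pi-\bar r_q\|^2=O(1/n)$.

## 5 The label cost of mean-field distortion

Consider a logistic head with logit $b(x)+x^\top\delta$, where $x,\delta\in\mathbb R^m$. Whiten the Fisher matrix, so that $\mathbb E_\nu[\sigma'(b)xx^\top]=I_m$. We compare

$$\pi:\ \delta\sim N(0,I_m/n),\qquad q:\ \delta\sim N(0,R/n).$$

When $R$ is the distortion matrix of Anonymous (2026, Corollary 3.3), these are the leading-order structured and mean-field covariances at a common mean. Define

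$$\kappa=\max\{1,\|R\|_{\mathrm{op}}\},\qquad F_R=\|R-I\|_F,\qquad \varepsilon=\frac{\kappa\max_x|x|^2}{n},$$

$$Q_R^2=\mathbb E_\nu\big[\sigma'(b)\{x^\top(R-I)x\}^2\big].$$

Here $\varepsilon$ bounds the logit variances, and $Q_R/n$ controls the change in predictive means.

**Corollary 5.1 (From distortion spectrum to labels).** *Consider a sequence of such problems with $2\le N\le n/\kappa$ and*

$$\varepsilon\log n\to0,\qquad Q_R^2\ll\kappa n,\qquad F_R/\kappa\gg m^{1/3}+\varepsilon\sqrt m.$$

*(i) If $N\ll n/F_R$, every evaluation selects the true posterior with probability tending to $1/2$.*

*(ii) If $N\gg n/F_R$, the pair score selects it with probability tending to one. The score is computed in the truncated model, with the predictive mean of $q$ as reference.*

*(iii) If $N\log^3(n/\kappa)\ll n/\kappa$, every per-example comparison selects it with probability tending to $1/2$.*

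The proof is in Appendix A.8. The trace law states that $\operatorname{tr}R=s$, the number of active coordinates. Hence $F_R\ge(s-m)/\sqrt m$, and for $s>m$ the threshold is at most of order $n\sqrt m/(s-m)$.

*Example 5.2 (Fewer labels than parameters).* Let $b=0$ and let $x$ be uniform on $\{\pm2\}^m$. Suppose the covariance has been rescaled so that $\operatorname{tr}R=m$, while $\kappa=O(1)$ and $F_R\asymp\sqrt m$. Then $Q_R^2\le8F_R^2$, and the three displayed conditions hold once $n\gg m\log m$. For $n=m\log^2m$, the remaining distortion becomes visible at about $\sqrt m\log^2m$ labels. Per-example comparisons are still coin flips for $N\ll m/\log m$.

## 6 Concluding Remarks

Below the threshold (3), the held-out labels contain almost no evidence about a covariance error. Above it the evidence is present in correlations between different examples, and a pair score recovers it long before per-example scores can. Each higher order of joint prediction has its own sharp worst-case threshold.

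The results have several limits. We verified the Poincaré condition for exact logistic posteriors and, under a Fisher bound, for Gaussian laws passed through networks. For exact transformer posteriors it remains an assumption. Theorem 4.1 requires a well-specified model and an accurate predictive mean. Binned calibration error is covered by Theorems 3.2 and 3.5 but not by Theorem 4.2. For $k\ge3$ we treat exactly matching predictions, and a two-sided analogue of (2) at those orders is open.

## References

R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields*, 162, 2015.

G. Ahdritz, A. Gollakota, P. Gopalan, C. Peale, and U. Wieder. Provable uncertainty decomposition via higher-order calibration. In *ICLR*, 2025.

Anonymous. Predictive uncertainty geometry in low-rank language model adaptation. Submission to ICLR 2027, 2026.

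R. Atar and T. Weissman. Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Transactions on Information Theory*, 58, 2012.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

V. Bengs, E. Hüllermeier, and W. Waegeman. On second-order scoring rules for epistemic uncertainty quantification. In *ICML*, 2023.

P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

T. Cai, P. Greengard, B. Goodrich, and A. Gelman. Approximate posterior recalibration. *arXiv:2603.20068*, 2026.

H.-B. Chen and J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. *Potential Analysis*, 56, 2022.

S. K. Deshpande, S. Ghosh, T. D. Nguyen, and T. Broderick. Are you using test log-likelihood correctly? *Transactions on Machine Learning Research*, 2024.

M. Fathi. Higher-order Stein kernels for Gaussian approximation. *Studia Mathematica*, 256, 2021.

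J. J. Goeman, S. A. van de Geer, and H. C. van Houwelingen. Testing against a high dimensional alternative. *Journal of the Royal Statistical Society B*, 68, 2006.

Y. I. Ingster, A. B. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4, 2010.

D. D. Johnson, D. Tarlow, D. Duvenaud, and C. J. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. In *ICML*, 2024.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. *arXiv:1907.11636*, 2019.

G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*, 150, 2011.

X. Lin. Variance component testing in generalised linear models with random effects. *Biometrika*, 84, 1997.

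I. Osband, Z. Wen, S. M. Asghari, V. Dwaracherla, X. Lu, and B. Van Roy. Evaluating high-order predictive distributions in deep learning. In *UAI*, 2022.

S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39, 2009.

C. Wang, S. Sun, and R. Grosse. Beyond marginal uncertainty: How accurately can Bayesian regression models estimate posterior predictive correlations? In *AISTATS*, 2021.

Y. Wu and P. Yang. Polynomial methods in statistical inference: Theory and practice. *Foundations and Trends in Communications and Information Theory*, 17, 2020.

## A Proofs of the theoretical results

For a random tensor $X$, write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Products and quotients of tensors of the same order are pointwise. The symmetrization $\mathrm{Sym}$ is a contraction.

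We will sometimes change the reference from $P_0$ to $\bar r_qP_0$. This sends $r$ to $r/\bar r_q$ and changes vector norms by a factor between $\alpha^{1/2}$ and $\alpha^{-1/2}$. Assumption 3.1 persists with parameters $(\alpha^2,\lambda/\alpha,d)$. At the cost of constants we may therefore assume $\bar r_q=1$.

### A.1 Reduction to a common forecaster

Given $r$, let examples of type $w$ arrive as independent Poisson processes of rate $r(w)P_0(w)$. Let $\eta_t(w)$ be the number of such arrivals by time $t$, divided by $P_0(w)$. For a law $\mu$ of $r$, put $m_t^\mu=\mathbb E_\mu[r\mid\eta_t]$. The counts are sufficient for $r$, so this is also the conditional mean given the whole past.

**Lemma A.1.** *Let $\pi,q$ satisfy condition (i). Let $f_t=f_t(\eta_t)\in L^2(P_0)$ be any measurable function of time and counts. Then*

$$H^2(P_\pi^N,P_q^N)\le\frac4\alpha\sum_{\mu\in\{\pi,q\}}\int_0^N\mathbb E_\mu\|m_t^\mu-f_t\|^2\,dt.$$

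*Proof.* Clipping $f_t$ to $[\alpha,1/\alpha]$ can only decrease the right side, so assume it lies in that range. Let $\mathsf P_\mu$ be the law of the arrivals on $[0,N]$. Relative to its own past, this process has intensity $m^\mu_{t-}P_0$. Let $\mathsf F$ be the law of the process with intensity $f_t(\eta_{t-})P_0$.

For point processes with predictable intensities $a_tP_0$ and $b_tP_0$, bounded above and away from zero, the likelihood formula (Brémaud, 1981, Chapter VI) gives

$$\mathrm{KL}=\mathbb E\int_0^N\big\langle a_t\log(a_t/b_t)-a_t+b_t,\,1\big\rangle\,dt,$$

with expectation under the first process. Since $a\log(a/b)-a+b\le(a-b)^2/b$,

$$H^2(\mathsf P_\mu,\mathsf F)\le\alpha^{-1}\int_0^N\mathbb E_\mu\|m_t^\mu-f_t\|^2\,dt.$$

Under both $\pi$ and $q$, the total number $L$ of arrivals is Poisson with mean $N$ and independent of $r$. Given $L=l$, the ordered examples have law $P_\mu^l$. The distance $H(P_\pi^l,P_q^l)$ is nondecreasing in $l$, and $\Pr(L\ge N)\ge1/2$. Thus $H^2(P_\pi^N,P_q^N)\le2H^2(\mathsf P_\pi,\mathsf P_q)$. The triangle inequality through $\mathsf F$ completes the proof. □

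### A.2 Derivative bounds and the Appell expansion

Fix one law satisfying Assumption 3.1 and a time $t>0$. Write $\eta=\eta_t$ and $\theta=t\lambda$. Let $\psi$ be a finitely supported function of the counts with $\mathbb E\psi^2\le1$, and set

$$\Psi(r)=\mathbb E[\psi\mid r].$$

The Poisson formula extends $\Psi$ to an entire function of $r$.

**Derivatives of $\Psi$.** For $g\in L^2(P_0)$, define symmetric tensors $W_j$ by

$$\mathcal E(g)=e^{-t\langle g,r\rangle}\prod_i\{1+g(w_i)\}=\sum_j\frac{\langle W_j,g^{\otimes j}\rangle}{j!},$$

where the product runs over the arrivals. Direct Poisson calculations give

$$\mathbb E[\psi\,\mathcal E(g)\mid r]=\Psi(r+rg),\qquad \mathbb E[\mathcal E(g)\mathcal E(g')\mid r]=e^{t\langle gg',r\rangle}.\tag{7}$$

Compare homogeneous terms and polarize. For symmetric $B$ this yields

$$\mathbb E[\psi W_j\mid r]=r^{\otimes j}\nabla^j\Psi(r),\qquad \mathbb E[\langle W_j,B\rangle^2\mid r]=j!\,t^j\langle B^2,r^{\otimes j}\rangle.$$

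Cauchy–Schwarz, applied with $B/r^{\otimes j}$ in place of $B$, gives $\|\nabla^j\Psi(r)\|^2\le j!(t/\alpha)^j\,\mathbb E[\psi^2\mid r]$. Therefore

$$\lambda^{j/2}\|\nabla^j\Psi\|_2\le C\theta^{j/2}\qquad(0\le j\le k).\tag{8}$$

**Iterated Poincaré inequality.** Suppose that $\mathbb E\nabla^i\Phi=0$ for $a\le i<b$. Applying condition (ii) to each component of each successive derivative gives

$$\|\nabla^a\Phi\|_2\le\lambda^{(b-a)/2}\|\nabla^b\Phi\|_2.\tag{9}$$

**Appell polynomials.** Define symmetric tensor polynomials $A_j$ by

$$\frac{e^{\langle g,v\rangle}}{\mathbb Ee^{\langle g,r\rangle}}=\sum_j\frac{\langle A_j(v),g^{\otimes j}\rangle}{j!}.\tag{10}$$

The polynomial $A_j$ has degree $j$, and its coefficients depend only on $\rho_1,\dots,\rho_j$. Differentiate (10) $i$ times in $v$ and average at $v=r$. The left side becomes $g^{\otimes i}$. Hence, for symmetric $B$ of order $b$,

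$$\mathbb E\nabla^i\langle B,A_b\rangle=\begin{cases}b!\,B,&i=b,\\0,&i\ne b.\end{cases}$$

It follows from (9) that, for $0\le a\le b$ and any random tensor $X$,

$$\|\nabla^a\langle B,A_b\rangle\|_2\le b!\,\lambda^{(b-a)/2}\|B\|,\qquad \|\mathbb E[X\otimes A_b(r)]\|\le b!\,\lambda^{b/2}\|X\|_2.\tag{11}$$

For scalar $X$, the second bound is the dual of the first at $a=0$. The general case follows by summing squares over the components of $X$.

Put $c_b=\lambda^{b/2}\mathbb E\nabla^b\Psi$ and define $\Xi$ by

$$\Psi=\sum_{b<k}\frac{\langle c_b,A_b\rangle}{b!\,\lambda^{b/2}}+\Xi.\tag{12}$$

Then $\mathbb E\nabla^i\Xi=0$ for $i<k$, and $\nabla^k\Xi=\nabla^k\Psi$. Equations (8) and (9) give

$$\|c_b\|\le C\theta^{b/2},\qquad \lambda^{a/2}\|\nabla^a\Xi\|_2\le C\theta^{k/2}\quad(0\le a\le k).\tag{13}$$

**Observable polynomials.** Define symmetric tensors $Z_j$ by

$$\frac{\prod_i\{1+g(w_i)\}}{\mathbb Ee^{t\langle g,r\rangle}}=\sum_j\frac{\langle Z_j,g^{\otimes j}\rangle}{j!}.$$

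Each $Z_j$ is a polynomial in the counts, with coefficients determined by $t$ and $\rho_1,\dots,\rho_j$. In particular, $Z_1=\eta-t\bar r$. The left side equals $\mathcal E(g)$ times the left side of (10) evaluated at $tg$ and $v=r$. The first identity in (7) therefore gives

$$\mathbb E[\psi Z_j]=\sum_{a=0}^j\binom ja t^{j-a}\,\mathrm{Sym}\,\mathbb E\big[(r^{\otimes a}\nabla^a\Psi)\otimes A_{j-a}(r)\big].\tag{14}$$

### A.3 The polynomial forecaster and the hierarchy

The next lemma inverts (14) approximately, using only $k$ moments.

**Lemma A.2.** *There is $\theta_0=\theta_0(k,\alpha)\in(0,1]$ with the following property. For $t\lambda\le\theta_0$, there is a polynomial $f_t(\eta_t)$, determined by $t$, $\lambda$ and $\rho_1,\dots,\rho_k$, such that every law with these moments that satisfies Assumption 3.1 obeys*

$$\mathbb E\|m_t-f_t\|^2\le C(t\lambda)^k\operatorname{tr}\Gamma.$$

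*Proof.* Assume $\theta\le1$.

*Step 1: a linear system.* For $0\le a\le j<k$ define

$$L_{j,a}\Phi=\binom ja\lambda^{j/2}t^{j-a}\,\mathrm{Sym}\,\mathbb E\big[(r^{\otimes a}\nabla^a\Phi)\otimes A_{j-a}(r)\big].$$

Condition (i) and (11) imply

$$\|L_{j,a}\Phi\|\le C\theta^{j-a}\lambda^{a/2}\|\nabla^a\Phi\|_2.\tag{15}$$

For $b<k$, define an operator on symmetric tensors of order $b$ by

$$M_{j,a,b}B=L_{j,a}\left(\frac{\langle B,A_b\rangle}{b!\,\lambda^{b/2}}\right).$$

It vanishes for $b<a$. By (11) and (15), its operator norm is at most $C\theta^{j-a}$. Substituting (12) in (14) gives

$$\lambda^{j/2}\mathbb E[\psi Z_j]=\sum_{a\le j}\sum_{b<k}M_{j,a,b}\,c_b+\sum_{a\le j}L_{j,a}\Xi.$$

The last sum has norm at most $C\theta^{k/2}$, by (13) and (15).

*Step 2: removing unknown moments.* The operator $M_{j,a,b}$ is the expectation of a polynomial in $r$ of degree at most

$$a+(b-a)+(j-a)=j+b-a,$$

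whose coefficients involve only moments of order below $k$. It is therefore determined by $\rho_1,\dots,\rho_k$ when $j+b-a\le k$. In every other case,

$$\|M_{j,a,b}\,c_b\|\le C\theta^{j-a+b/2}\le C\theta^{(j+b-a)/2}\le C\theta^{k/2}.$$

Let $M$ act on the direct sum of the symmetric tensors of orders $0,\dots,k-1$, with blocks

$$M_{jb}=\sum_{a\le j:\ j+b-a\le k}M_{j,a,b}.$$

With $\mathbf Z=(\lambda^{j/2}Z_j)_{j<k}$ and $\mathbf c=(c_b)_{b<k}$, we have shown that

$$\|\mathbb E[\psi\mathbf Z]-M\mathbf c\|\le C\theta^{k/2}.\tag{16}$$

The operator $M$ does not depend on $\psi$.

*Step 3: inversion.* All terms with $a=j$ are retained in $M$. They vanish for $b<j$, so they form a block triangular operator with $k$ block rows and blocks of norm at most $C$. Its $j$th diagonal block is pointwise multiplication by $\rho_j\ge\alpha^j$. This triangular operator thus has an inverse of norm at most $C$.

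The terms with $a<j$ have total norm at most $C\theta$. For sufficiently small $\theta_0$, a Neumann series gives $\|M^{-1}\|_{\mathrm{op}}\le C$ whenever $\theta\le\theta_0$. By (16),

$$\|\mathbf c-\mathbb E[\psi M^{-1}\mathbf Z]\|\le C\theta^{k/2}.\tag{17}$$

*Step 4: the forecaster.* Fix an orthonormal basis $(g_l)$ of $L^2(P_0)$, and put

$$X_l=\langle g_l,r-\bar r\rangle,\qquad \gamma_l=\left(\frac{\mathbb E[X_lA_b(r)]}{b!\,\lambda^{b/2}}\right)_{b<k}.$$

The vector $\gamma_l$ is determined by $\rho_1,\dots,\rho_k$, and (11) gives $\|\gamma_l\|\le\sqrt k\,\|X_l\|_2$. By (12),

$$\mathbb E[\psi X_l]=\mathbb E[\Psi X_l]=\langle\gamma_l,\mathbf c\rangle+\mathbb E[\Xi X_l].$$

Set $Y_l=\langle\gamma_l,M^{-1}\mathbf Z\rangle$. Equations (13) and (17) imply

$$|\mathbb E[\psi(X_l-Y_l)]|\le C\theta^{k/2}\|X_l\|_2.$$

Finitely supported functions are dense among square-integrable functions of the counts, and $Y_l$ is square-integrable. Taking the supremum over $\psi$ gives

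$$\|\mathbb E[X_l\mid\eta]-Y_l\|_2\le C\theta^{k/2}\|X_l\|_2.$$

Define $f_t=\bar r+\sum_lY_lg_l$. Squaring and summing proves the lemma, because $\sum_l\|X_l\|_2^2=\operatorname{tr}\Gamma$. □

*Proof of Theorem 3.2.* Suppose that $N\lambda\le\theta_0$. Lemma A.2 supplies the same forecaster for $\pi$ and $q$, and its coefficients are continuous in $t$. Lemma A.1 gives

$$H^2(P_\pi^N,P_q^N)\le C\int_0^N(t\lambda)^k\lambda d\;dt\le Cd(N\lambda)^{k+1}.$$

If $N\lambda>\theta_0$, then (1) follows from $H^2\le2$ and $d\ge1$. □

### A.4 Sharpness and the role of the Poincaré inequality

*Proof of Proposition 3.3.* Let $P_0$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$ and put $r(x,y)=1+ay\xi_x$. Under $\pi$, the $\xi_x$ are independent and uniform on $[-1,1]$. Under $q$, they are independent with density $\frac12+\frac14\mathcal L_{k+1}$, where $\mathcal L_{k+1}$ is the Legendre polynomial, bounded by one on $[-1,1]$. By orthogonality, the two coordinate laws have equal moments through order $k$ and different moments of order $k+1$. Hence the $k$-label predictions agree.

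Both densities lie in $[1/4,3/4]$. Comparison with the uniform law bounds their Poincaré constants by $3\cdot4/\pi^2<2$, and this bound tensorizes (Bakry et al., 2014, Chapter 4). The map $\xi\mapsto r$ multiplies distances by $a/\sqrt d$. Assumption 3.1 follows with the stated parameters.

Take a Poisson sample of mean size $t=\min\{N/2,d/a^2\}$. Put $\beta=t/d$ and $j=k+1$. Let $V_x$ be the coefficient of $u^j$ in $\Pi_x(u)=\prod_{i:x_i=x}(1+uy_i)$. The $V_x$ are independent, and

$$\mathbb E[\Pi_x(u)\mid\xi]=e^{\beta a\xi_xu},\qquad \mathbb E[\Pi_x(u)\Pi_x(v)\mid\xi]=e^{\beta a\xi_x(u+v)+\beta uv}.$$

Since $\beta a^2\le1$, extracting coefficients gives $\mathbb EV_x=(\beta a)^j\,\mathbb E\xi_x^j/j!$ and $\mathbb EV_x^2\le C\beta^j$.

The means of $\sum_xV_x$ under the two laws thus differ by at least $cd(\beta a)^j$, and both variances are at most $Cd\beta^j$. By Chebyshev's inequality, a threshold test has error at most $C/\{d(\beta a^2)^j\}\to0$. The hypotheses also force $t\to\infty$. With probability tending to one the Poisson sample therefore uses at most $N$ examples. □

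*Proof of Remark 3.4.* Use the same model with $a=1/2$. Under $\pi$, let the $\xi_x$ be independent uniform signs. Under $q$, let them be $k$-wise independent uniform signs supported on at most $(2d)^k$ vectors. We may take $k\ge2$. Such signs are obtained from one bit of a random polynomial of degree below $k$ over a binary field of size between $d$ and $2d$. Both laws have $\|\Gamma\|_{\mathrm{op}}=1/(4d)$ and $\operatorname{tr}\Gamma=1/4$.

Let $N=\lceil64k\log(2d)\rceil$ and $d\to\infty$. Test whether some $\xi$ in the support of $q$ satisfies $\sum_iy_i\xi_{x_i}\ge N/4$. Under $q$, the true vector does so with probability tending to one. Under $\pi$, with probability tending to one no prompt repeats, and the labels are then fair coins. Hoeffding's inequality bounds the acceptance probability by $(2d)^ke^{-N/32}+o(1)\to0$. □

### A.5 The pair statistic

Let $B$ be a symmetric kernel with $B1=0$. Every covariance kernel has this property, because $\langle r,1\rangle=1$. Put

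$$U_B=\frac1{N(N-1)}\sum_{i\ne j}B(w_i,w_j).$$

**Lemma A.3.** *Under conditions (i) and (ii), with $h=\bar r-1$,*

$$\mathbb EU_B=\langle B,\Gamma\rangle+\langle h,Bh\rangle,\qquad \mathbb E(U_B-\langle B,\Gamma\rangle)^2\le C(N^{-1}+\lambda+\|h\|^2)^2\|B\|^2.$$

*Proof.* Put $g=r-1$. Then $\mathbb E[U_B\mid r]=\langle g,Bg\rangle$, which gives the mean. The variance formula for a U-statistic gives

$$\mathrm{Var}(U_B\mid r)\le\frac{4\|Bg\|^2}{\alpha N}+\frac{2\|B\|^2}{\alpha^2N(N-1)}.$$

Condition (ii) gives $\mathrm{Var}\langle g,Bg\rangle\le4\lambda\,\mathbb E\|Bg\|^2$. Finally,

$$\mathbb E\|Bg\|^2\le(\lambda+\|h\|^2)\|B\|^2,\qquad|\langle h,Bh\rangle|\le\|h\|^2\|B\|.$$

Adding the two variance terms and the squared bias proves the bound. □

*Proof of Theorem 4.1.* Take $B=\Gamma_{q_1}-\Gamma_{q_2}$, so that $\|B\|\le e_1+e_2$. Expanding squares gives

$$S(q_1)-S(q_2)=e_2^2-e_1^2+2(U_B-\langle B,\Gamma_\pi\rangle).$$

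Now apply Markov's inequality to the square of the last term, using Lemma A.3. □

### A.6 The covariance detection law

*Proof of Theorem 3.5.* Change the reference so that $\bar r_q=1$. Write $h=\bar r_\pi-1$ and $\Delta=\Gamma_\pi-\Gamma_q$. Throughout, $N\lambda\le C$.

*An explicit forecaster.* For either law, use Appendix A.2 with $k=2$ and put $v=\mathbb E\nabla\Psi$. Equation (14) at $j=1$ reads

$$\mathbb E[\psi(\eta-t\bar r)]=\bar rv+\mathbb E[r(\nabla\Psi-v)]+t\,\mathbb E[\Psi(r-\bar r)].$$

Each of the last two terms has norm at most $Ct\sqrt\lambda$. For the first, use condition (ii) and (8). For the second, use (11). Therefore

$$\|v-\mathbb E[\psi(\eta/\bar r-t)]\|\le Ct\sqrt\lambda.$$

For $X=\langle g,r-\bar r\rangle$, equation (12) gives $\mathbb E[\psi X]=\langle\Gamma g,v\rangle+\mathbb E[\Xi X]$. Here $\|\Gamma g\|\le\sqrt\lambda\|X\|_2$ and $\|\Xi\|_2\le Ct\lambda$. Taking the supremum over $\psi$ and summing over a basis, as in Step 4 above, gives

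$$\mathbb E_\mu\|m_t^\mu-f_t^\mu\|^2\le C(t\lambda)^2\lambda d,\qquad f_t^\mu=\bar r_\mu+\Gamma_\mu(\eta_t/\bar r_\mu-t).\tag{18}$$

*Upper bound.* Under $\pi$, the vector $\zeta=\eta_t/\bar r_\pi-t$ is centered. Its covariance operator is at most $CtI$ for $t\le N$, since $\mathrm{Var}\langle g,\eta_t\rangle=t\langle g^2,\bar r_\pi\rangle+t^2\langle g,\Gamma_\pi g\rangle$. Also,

$$f_t^\pi-f_t^q=(I-t\Gamma_q)h+\Delta\zeta-\Gamma_q(h\zeta).$$

The first two terms have second moments at most $C\|h\|^2$ and $Ct\|\Delta\|^2$. For the third, $\Gamma_q^2\preceq\lambda\Gamma_q$ gives $\|\Gamma_q(\cdot,w)\|^2\le\lambda\Gamma_q(w,w)\le C\lambda$. Hence

$$\mathbb E_\pi\|\Gamma_q(h\zeta)\|^2\le Ct\sum_wP_0(w)h(w)^2\|\Gamma_q(\cdot,w)\|^2\le C\|h\|^2.$$

Apply Lemma A.1 with the common forecaster $f_t^q$. Together with (18), it gives

$$H^2(P_\pi^N,P_q^N)\le C\{d(N\lambda)^3+N\|h\|^2+N^2\|\Delta\|^2\}.$$

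*Lower bound.* For every statistic $Y$, Cauchy–Schwarz gives

$$|\mathbb E_\pi Y-\mathbb E_qY|\le H\cdot(2\mathbb E_\pi Y^2+2\mathbb E_qY^2)^{1/2}.\tag{19}$$

Put $a=\sqrt N\|h\|$ and $b=N\|\Delta\|$.

The statistic $Y_1=N^{-1}\sum_ih(w_i)$ has mean $0$ under $q$ and mean $\|h\|^2$ under $\pi$. Both variances are at most $C\|h\|^2/N$. Thus (19) gives $H\ge c\min\{1,a\}$, which suffices if $a\ge1$ or $b\le2a$.

For $Y_2=U_\Delta-\langle\Delta,\Gamma_q\rangle$, Lemma A.3 gives $\mathbb E_qY_2=0$ and

$$\mathbb E_qY_2^2\le\frac{C\|\Delta\|^2}{N^2},\qquad \mathbb E_\pi(Y_2-\|\Delta\|^2)^2\le\frac{C(1+a^2)^2\|\Delta\|^2}{N^2}.$$

If $a<1$ and $b>2a$, then $\mathbb E_\pi Y_2\ge\|\Delta\|^2(1-a^2/b)\ge\|\Delta\|^2/2$. Equation (19) now gives $H\ge c\min\{1,b\}$, which completes (2).

Finally, threshold tests based on $Y_1$ and $Y_2$ show that

$$1-\mathrm{TV}\le C\min\{a^{-2},\,(1+a^2)^2b^{-2}\}.$$

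We may assume $a+b\ge8$. If $a\ge(a+b)^{1/3}$, use the first term. Otherwise $b\ge(a+b)/2$, and we use the second. Each case gives $C(a+b)^{-2/3}$. □

### A.7 Per-example comparisons

*Proof of Theorem 4.2.* We first compare one law with independent sampling from its own predictive mean. Change the reference so that $\bar r=1$.

Order $\Omega$ by the value of $\phi$, and represent its points by consecutive subintervals of $[0,1]$ with lengths $P_0(w)$. Then $r$ is a step density and $T$ is a coordinatewise nondecreasing function on $[0,1]^N$. Write $T[g]$ for its mean under independent draws from a density $g$.

Put $F(u)=\int_0^u(r-1)$. This function is $C$-Lipschitz, vanishes at $0$ and $1$, and satisfies

$$\mathbb E\{F(u)-F(v)\}^2\le C\lambda|u-v|.\tag{20}$$

Let $\widehat F$ be its least concave majorant. On each maximal linear piece $[a,b]$ of $\widehat F$, the two functions agree at the endpoints, so the slope is an average of $r-1$. Hence $1+\widehat F'$ is a bounded density. It is stochastically smaller than $r$, because $\widehat F\ge F$. Monotonicity and subadditivity of $H^2$ over products give

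$$T[r]\ge T[1+\widehat F']\ge T[1]-\Big(N\int_0^1(\widehat F')^2\Big)^{1/2}.\tag{21}$$

For $u$ inside the piece $[a,b]$, concavity gives

$$-\frac{F(a)}{1-a}\le\widehat F'(u)\le\frac{F(b)}b.$$

Let $J=\lceil\log_2(2/\lambda)\rceil$ and $F_l^*=\sup_{u\le2^{-l}}|F(u)|$ for $0\le l\le J$. Up to an error $C2^{-J}$, each such $F(u)$ is a sum of increments over dyadic subintervals of $[0,2^{-l}]$, with at most one interval from each level $l,\dots,J$. At any one level, (20) bounds the expected sum of all squared increments by $C\lambda2^{-l}$. Therefore

$$\mathbb E(F_l^*)^2\le CJ^2\lambda2^{-l}.$$

For $u>2^{-J}$, the square of the positive part of $\widehat F'(u)$ is at most $\sum_{l\le J:\,2^{-l}\ge u}4^{l+1}(F_l^*)^2$. Integrating gives

$$\mathbb E\int_0^1(\widehat F')_+^2\le C2^{-J}+\sum_{l\le J}2^{l+2}\,\mathbb E(F_l^*)^2\le C\lambda J^3.$$

Reflection about $1/2$ bounds the negative part in the same way. By (21), $\mathbb ET[r]\ge T[1]-C\sqrt{N\lambda J^3}$. Applying the argument to $1-T$ with the order reversed gives the matching upper bound.

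Now return to the original reference and use this estimate for both $\pi$ and $q$. What remains is the difference between the product laws $(\bar r_\pi P_0)^{\otimes N}$ and $(\bar r_qP_0)^{\otimes N}$. Their Hellinger distance is at most $C\sqrt N\|\bar r_\pi-\bar r_q\|$, which proves (6). □

### A.8 Parameter-space conditions and logistic heads

*Proof of Proposition 3.6.* The Brascamp–Lieb inequality (Bakry et al., 2014, Section 4.9) states that $\mathrm{Var}\,f(z)\le\mathbb E[\nabla f^\top\Sigma(z)\nabla f]$ for smooth $f$. Apply it to $f(z)=\Phi(r_z)$. The Jacobian of $z\mapsto r_z$ has Gram matrix $G(z)$, so the chain rule gives (ii). Applying it to each $r_z(w)$ and summing against $P_0$ gives $\operatorname{tr}\Gamma\le\mathbb E\operatorname{tr}\{\Sigma(z)G(z)\}$, which is (iii).

For (b), let $b=x^\top U^\top\bar z$ and $u=x^\top U^\top(z-\bar z)$, where $\bar z$ is the anchor. Then

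$$\nabla^2V=I+n\mathcal F(z),\qquad\mathcal F(z)=\mathbb E_\nu[\sigma'(b+u)\,Uxx^\top U^\top],$$

$$G(z)=\mathbb E_\nu\left[\frac{\sigma'(b+\chi(u))^2\chi'(u)^2}{\sigma'(b)}\,Uxx^\top U^\top\right].$$

The function $\log\sigma'$ is 1-Lipschitz, $|\chi|\le2$, and $\chi'(u)=0$ for $|u|>2$. Hence $G(z)\preceq e^6\mathcal F(z)$. The matrix in (a) thus has operator norm at most $e^6/n$ and rank at most $m$. □

*Proof of Corollary 5.1.* Under either law, $u=x^\top\delta$ is a centered Gaussian of variance at most $\varepsilon$ for each $x$. Truncation changes the held-out laws by at most $2ne^{-1/(2\varepsilon)}\to0$, so we work with (4).

Write $r(w)=\varphi_w(u)$ and $a_w=\sigma(-yb(x))$. Then $\varphi_w'(0)=ya_w$, and the first three derivatives of $\varphi_w$ are bounded by $Ca_w$. Also $\sum_yp_0(y\mid x)a_w^2=\sigma'(b(x))$. It follows that the $m$ coordinates of $w\mapsto ya_wx$ are orthonormal in $L^2(P_0)$, and that $G\preceq CI_m$. By Proposition 3.6(a), both laws satisfy Assumption 3.1 with $\lambda=C\kappa/n$ and $d=m$. Whitening implies $\max_x|x|^2\ge4m$, so $\lambda\to0$.

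For standard normal $Z$, the derivative of $v\mapsto\mathbb E\varphi_w(\sqrt vZ)$ is $\frac12\mathbb E\varphi_w''(\sqrt vZ)$. Consequently,

$$\|\bar r_\pi-\bar r_q\|^2\le CQ_R^2/n^2=o(\lambda).\tag{22}$$

Let $u,u'$ be the logit perturbations at $w,w'$, with covariance $\gamma$. Gaussian interpolation gives

$$\Gamma(w,w')=\gamma\int_0^1\mathbb E[\varphi_w'(u)\varphi_{w'}'(u_\tau')]\,d\tau,$$

where $(u,u'_\tau)$ is Gaussian with the same marginals as $(u,u')$ and covariance $\tau\gamma$. Expand the product to second order at the origin. The linear terms have mean zero, so

$$\Gamma(w,w')=yy'a_wa_{w'}\gamma\,\{1+O(\varepsilon)\}.$$

Here $\gamma=x^\top x'/n$ under $\pi$ and $\gamma=x^\top Rx'/n$ under $q$. Orthonormality now gives

$$\|\Gamma_\pi-\Gamma_q\|=\frac{F_R+O(\varepsilon\kappa\sqrt m)}n=\{1+o(1)\}\frac{F_R}n\gg\lambda m^{1/3}.\tag{23}$$

If $N\ll n/F_R$, then (22) and (23) show that $N\lambda$, $D_N$ and $m(N\lambda)^3$ all tend to zero. Theorem 3.5 proves (i).

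For (ii), change the reference to the mean of $q$ and apply Theorem 4.1 with either law as the truth. Then $e_1=0$ and $e_2\asymp F_R/n$, so the error probability is at most $C\{n/(NF_R)+\kappa/F_R\}^2\to0$.

Part (iii) follows from (22) and Theorem 4.2. □
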